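# The Maximal Information Coefficient: Consistency Threshold, Rates, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal information coefficient (MIC) scores the dependence in a sample of $n$ pairs by maximizing a normalized mutual information over all grids with at most $B$ cells. It is known to converge to its population value when $B=n^\alpha$ with $\alpha<1/2$. Larger budgets, including the standard choice $B=n^{0.6}$, have lacked a guarantee since an error was found in the original consistency proof. We show that MIC is consistent for every distribution if and only if $B\to\infty$ and $B=o(n)$. Sufficiency follows from a distribution-free error bound of order $\sqrt{B/n}$, which is tight. For dependent pairs with a positive Lipschitz copula density, MIC converges at the parametric rate when $1/4\le\alpha<1/2$, while its error under the standard budget has exact order $n^{-0.4}\log n$. We also determine the complexity of approximating MIC. Additive error $\epsilon$ is achievable in time $\exp(\exp(O(1/\epsilon)))\,\mathrm{poly}(n)$, error $c/\log n$ is NP-hard, and the double exponential is necessary under the exponential time hypothesis.

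## 1 Introduction

Screening a data set for related variables requires a dependence measure that responds to nonlinear structure and has a common scale across pairs. A widely used choice is the maximal information coefficient (MIC) of Reshef et al. [1]. It discretizes both variables by a grid, normalizes the resulting mutual information to lie in $[0,1]$, and maximizes over grids with at most $B$ cells. A small budget $B$ misses fine structure, whereas a large one fits noise. The recommended default is $B=n^{0.6}$.

Which budgets are statistically valid is only partly understood. For independent variables, [1] showed that MIC vanishes asymptotically if $B=O(n^{1-\epsilon})$ and tends to one if $B=\Omega(n^{1+\epsilon})$. For general distributions, [2] introduced the population value $\mathrm{MIC}_*$ and stated that MIC converges to it whenever $B\to\infty$ and $B=O(n^{1-\epsilon})$. Lazarsfeld and Johnson [3] identified an error in the argument and repaired it for $B=O(n^\alpha)$ with $\alpha<1/2$. The same restriction appears in later work on private estimation [4]. This leaves open the range $1/2\le\alpha<1$, which contains the default.

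Computation raises a second question. No efficient algorithm for the maximization is known, so practice relies on a heuristic [1] or on the modified statistic $\mathrm{MIC}_e$ [2]. To our knowledge, neither hardness nor a worst-case approximation scheme has been established for MIC itself. This work resolves both questions.

### 1.1 Contributions

We prove that the empirical scores of all grids with at most $B$ cells are simultaneously within $O(\sqrt{B/n})$ of their population values, with no assumption on the distribution. A matching lower bound holds for MIC itself. We deduce strong consistency whenever $B\to\infty$ and $B=o(n)$. Conversely, a linear budget makes MIC inconsistent for every distribution with continuous marginals, finite mutual information, and $\mathrm{MIC}_*<1$. For smooth densities, we show that the overfitting error has order $(B/n)\log n$.

The analyses in [2, 3] compare each grid with a much finer reference grid. We instead use the variational form of conditional entropy [5] and merge the choice of grid with the choice of test function into one function class, as done for projections and critics in [6]. The level sets of this class have VC dimension $O(B)$, by a count of the kind used for data-driven histograms [7]. A local empirical process bound then gives the rate without logarithmic losses.

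On the computational side, we give an additive approximation scheme and prove that its doubly exponential dependence on $1/\epsilon$ is unavoidable under the exponential time hypothesis.

## 2 Background and Preliminaries

**Notation.** Logarithms are natural, $[k]=\{1,\dots,k\}$, and $a\wedge b=\min\{a,b\}$. We write $H$ for Shannon entropy, $I$ for mutual information, and $h$ for binary entropy. The pair $(X,Y)$ has law $\mu$ on $\mathbb R^2$, and $\mu_n$ is the empirical measure of $n$ i.i.d. copies. We abbreviate $\int g\,d\mu$ by $\mu g$. Positive constants $c,C$ are universal unless stated otherwise.

**Maximal information coefficient.** For $k,\ell\ge2$, a $k\times\ell$ grid $G$ partitions the $y$-axis into $k$ intervals (rows) and the $x$-axis into $\ell$ intervals (columns). Empty intervals are allowed. Let $Z$ and $W$ be the row and column containing $(X,Y)$, and define the information and the score of $G$ by
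$$
I_\mu(G)=I(W;Z),\qquad S_\mu(G)=\frac{I_\mu(G)}{\log(k\wedge\ell)}\in[0,1].
$$
For an integer $B\ge4$, let $\mathcal G_B$ be the set of grids with $k\ell\le B$. Following [1, 2], set
$$
\mathrm{MIC}_B(\mu)=\sup_{G\in\mathcal G_B}S_\mu(G),\qquad \mathrm{MIC}_*(\mu)=\lim_{B\to\infty}\mathrm{MIC}_B(\mu).
$$
The MIC statistic is $\mathrm{MIC}_B(\mu_n)$.

**Information inequalities.** Gibbs' inequality gives
$$
H(Z|W)=\min_q\mathbb E[-\log q(Z|W)],\tag{1}
$$
where $q$ ranges over conditional distributions. For any discrete $W'$, the chain rule gives
$$
I(W';Z)\ge I(W;Z)-H(W|W').\tag{2}
$$
Conditioning on a variable changes mutual information by at most its entropy. Hence, for $\mu=(1-\delta)P+\delta Q$,
$$
\big|I_\mu(G)-(1-\delta)I_P(G)-\delta I_Q(G)\big|\le h(\delta).\tag{3}
$$

**Empirical processes.** Let $\mathcal A$ be a pointwise measurable class of sets with VC dimension at most $V$, and suppose $\mu(A)\le p\le1$ for all $A\in\mathcal A$. Then [8, Proposition 2.1], combined with the covering bound of [9], gives
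$$
\mathbb E\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|\le C\left(\sqrt{\frac{pV\log(e/p)}{n}}+\frac{V\log(e/p)}{n}\right).\tag{4}
$$
All classes below are pointwise measurable, by approximation with rational parameters.

## 3 Consistency of MIC

We first bound the sampling error, then identify the valid budgets, and finally specialize to smooth densities.

### 3.1 A Tight Uniform Error Bound

**Theorem 1 (Sampling error).** *For every $\mu$, $n\ge1$, and $B\ge4$,*
$$
\mathbb E\sup_{G\in\mathcal G_B}\big|S_{\mu_n}(G)-S_\mu(G)\big|\le C\sqrt{B/n}.
$$
*Conversely, if $n$ exceeds a universal constant and $4\le B\le n$, there is a $\mu$ with*
$$
\mathbb E\,\mathrm{MIC}_B(\mu_n)-\mathrm{MIC}_B(\mu)\ge c\sqrt{B/n}.
$$

The proof is in Appendix A.1. The upper bound rests on a continuity estimate for mutual information that depends only on the smaller alphabet. Estimates of this type are known in total variation [2, 10], where they carry a logarithmic factor. We use a metric that is more sensitive to rare events, in which scores are Lipschitz.

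**Remark 1 (Random vectors).** Suppose $X$ and $Y$ are vectors of total dimension $d$, and the supremum also ranges over their one-dimensional linear projections. The upper bound then holds with $B+d\log d$ in place of $B$. Only the VC count changes; see Appendix A.1.

### 3.2 The Consistency Threshold

**Theorem 2 (Valid budgets).** *For integers $B_n\ge4$, the following are equivalent:*

1. *$B_n\to\infty$ and $B_n/n\to0$.*
2. *$\mathrm{MIC}_{B_n}(\mu_n)\to\mathrm{MIC}_*(\mu)$ almost surely, for every $\mu$.*
3. *$\mathrm{MIC}_{B_n}(\mu_n)\to\mathrm{MIC}_*(\mu)$ in probability, for every $\mu$.*

*Moreover, if $\limsup B_n/n>0$, the convergence in (3) fails for every $\mu$ with continuous marginals, $I(X;Y)<\infty$, and $\mathrm{MIC}_*(\mu)<1$.*

Appendix A.2 derives sufficiency from Theorem 1. For necessity, we show that linearly many extra columns close a fixed fraction of the gap between a grid's score and one.

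**Remark 2 (Equipartitioned grids).** The statistic $\mathrm{MIC}_e$ of [2] restricts the axis with more intervals to be an equipartition of the sample. For continuous marginals, it is also strongly consistent under condition 1. The proof is at the end of Appendix A.2.

### 3.3 Rates for Smooth Densities

**Theorem 3 (Smooth copulas).** *Let $X,Y$ be dependent with continuous marginals. Suppose their copula density is $s$-Hölder on $[0,1]^2$, $0<s\le1$, and bounded away from zero. For $B=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$,*
$$
c\,\frac{B\log n}{n}-CB^{-2s}-O_P(n^{-1/2})\;\le\;\mathrm{MIC}_B(\mu_n)-\mathrm{MIC}_*(\mu)\;\le\; C\,\frac{B\log n}{n}+O_P(n^{-1/2}),
$$
*where $c,C$ depend on $\mu$ and $\alpha$.*

The proof, in Appendix A.3, bounds overfitting from above by a likelihood ratio argument as in [11]. The lower bound places columns around runs of sample points that fall in the same row.

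**Remark 3 (Choice of budget).** For $s=1$, the error is $O_P(n^{-1/2})$ when $1/4\le\alpha<1/2$. When $\alpha\ge1/2$, it is positive and of exact order $n^{\alpha-1}\log n$ with probability tending to one. The default budget is therefore consistent, but it does not attain the parametric rate.

## 4 Computation of MIC

In this section, $\mu_n$ is the empirical measure of an arbitrary list of $n$ points.

**Theorem 4 (Approximation scheme).** *Given $n$ points, $4\le B\le n$, and $\epsilon\in(0,1)$, a grid $G\in\mathcal G_B$ with $S_{\mu_n}(G)\ge\mathrm{MIC}_B(\mu_n)-\epsilon$ can be found in time $\exp(\exp(O(1/\epsilon)))\,\mathrm{poly}(n)$.*

**Theorem 5 (Hardness).** *There is a $c>0$ such that, for every fixed rational $\alpha\in(0,1]$, approximating $\mathrm{MIC}_{\lfloor n^\alpha\rfloor}(\mu_n)$ within $c/\log n$ is NP-hard. Under the exponential time hypothesis, no algorithm achieves additive error $\epsilon$ in time $\exp(\exp(o(1/\epsilon)))\,\mathrm{poly}(n)$.*

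The proofs are in Appendices A.4 and A.5. The algorithm uses the fact that a quantile grid loses at most four bits, which is negligible after normalization when both axes have many intervals. The reduction forces a large square grid to be optimal and encodes Max-Cut in the positions of its lines.

**Remark 4 (Data without ties).** The hard instances contain repeated points. For $\alpha<1$, hardness persists under randomized reductions for i.i.d. samples from a density; see Appendix A.5.

## 5 Conclusion

MIC is universally consistent exactly when its budget diverges sublinearly, which covers the default used in practice. Its worst-case sampling error has order $\sqrt{B/n}$, and smaller budgets than the default are preferable for estimation under Lipschitz densities. Exact computation is NP-hard, although every fixed accuracy is attainable in polynomial time. Our statistical lower bounds concern the MIC statistic itself. The best rate at which any estimator can recover $\mathrm{MIC}_*$ under low smoothness remains to be determined.

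## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $G$ be a grid and $P,Q$ two distributions. Let $\Delta$ be the maximum of $|P(A)^{3/4}-Q(A)^{3/4}|$ over unions $A$ of cells of $G$. Then $|S_P(G)-S_Q(G)|\le C\Delta$.*

*Proof.* Assume $k\le\ell$ and $\Delta>0$. Let $q$ be the conditional law of $Z$ given $W$ under $P$, and put $q'=(1-\Delta/2)q+\Delta/(2k)$. Then
$$
-\log q'\le-\log q+\Delta,\qquad 0\le-\log q'\le T:=\log(2k/\Delta).
$$
The set $A_t=\{-\log q'>t\}$ is a union of cells on which $q<2e^{-t}$. Thus $P(A_t)\le1\wedge2ke^{-t}$. By (1),
$$
H_Q(Z|W)-H_P(Z|W)\le\Delta+\int_0^T\big(Q(A_t)-P(A_t)\big)\,dt.
$$
For every union of cells $A$,
$$
Q(A)-P(A)\le\big(P(A)^{3/4}+\Delta\big)^{4/3}-P(A)\le\tfrac43\Delta\big(P(A)^{1/4}+\Delta^{1/3}\big).
$$
We have $\int_0^\infty P(A_t)^{1/4}dt\le\log(2k)+4$ and $\Delta^{1/3}T\le\log(2k)+3/e$. The entropy difference is therefore at most $C\Delta\log k$. Exchanging $P$ and $Q$ bounds its absolute value. The same argument with a single column bounds $|H_Q(Z)-H_P(Z)|$. Since $I=H(Z)-H(Z|W)$, the lemma follows. ∎

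**Lemma 2.** *The class $\mathcal A_B$ of sets that are unions of cells of some grid in $\mathcal G_B$ has VC dimension at most $7B$.*

*Proof.* Take $N\ge B$ points. Each axis has at most $B/2$ intervals, so it can partition the points in at most $\sum_{i\le B/2}\binom Ni\le(2eN/B)^{B/2}$ ways. Each grid has at most $2^B$ unions of cells. Thus $\mathcal A_B$ picks out at most $(4eN/B)^B$ subsets. For $N=7B$, this is $(28e)^B<2^N$. ∎

**Upper bound.** Put $v=7B/n$. We may assume $v<1$. Choose $J$ with $2^{-J-1}<v\le2^{-J}$, and define
$$
\xi_j=\sup\{|\mu_n(A)-\mu(A)|:A\in\mathcal A_B,\ \mu(A)\le2^{-j}\}.
$$
By (4) and Lemma 2, $\mathbb E\xi_j\le C(j+1)\sqrt{2^{-j}v}$ for $0\le j\le J$.

For $a,b\ge0$, the difference $|a^{3/4}-b^{3/4}|$ is at most $|a-b|^{3/4}$, and at most $|a-b|/b^{1/4}$ if $b>0$. Apply the first bound when $\mu(A)\le2^{-J}$ and the second when $2^{-j-1}<\mu(A)\le2^{-j}$ with $j<J$. This gives
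$$
\Delta_n:=\sup_{A\in\mathcal A_B}|\mu_n(A)^{3/4}-\mu(A)^{3/4}|\le\sum_{j<J}2^{(j+1)/4}\xi_j+\xi_J^{3/4}.
$$
By Jensen's inequality,
$$
\mathbb E\Delta_n\le C\sqrt v\sum_{j\ge0}(j+1)2^{-j/4}+C\big(v\log(e/v)\big)^{3/4}\le C\sqrt v.
$$
Lemma 1 completes the proof.

For Remark 1, the weak order that a projection induces on $N$ points is determined by the signs of $\binom N2$ linear forms in the projection vector. Counting faces of hyperplane arrangements gives at most $N^{2d}$ pairs of orders. Shattering therefore requires $2^N\le N^{2d}(4eN/B)^B$, which implies $N\le C(B+d\log d)$.

**Lower bound.** Let $\ell=\lfloor B/2\rfloor$, $m=\lfloor\ell/2\rfloor$, and $\eta=1/20$. Place weight $1$ at $(i,\,i\bmod2)$ for $i\in[\ell]$. For $j\in[m]$, place weight $\eta$ at each of $(2j-\frac12,0)$ and $(2j-\frac12,1)$, and call $2j-\frac12$ a *site*. Normalize to obtain $\mu$. Since $Y$ is binary, computing $\mathrm{MIC}_B(\mu)$ amounts to minimizing $H(Y|W)$ over partitions with $\ell$ columns.

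Up to normalization, a column with label weights $(a,b)$ contributes $\Phi(a,b)=(a+b)h(a/(a+b))$, which is nondecreasing in both arguments. Put $\phi=\Phi(1+\eta,\eta)<0.21<\frac13\log2$.

Consider any partition. Let $E$ be the sum of $r-1$ over columns containing $r\ge1$ integers of $[\ell]$. At most $E$ columns contain no such integer, and each of them holds at most one site. A column with $r\ge2$ integers contributes at least $(r-1)\log2$ and holds at most $2(r-1)$ sites. Hence at least $m-3E$ sites lie in columns with exactly one integer, each contributing $\phi$. The total is at least $E\log2+(m-3E)\phi\ge m\phi$.

Consequently, the $2^m$ partitions that separate all integers and attach site $j$ to the integer $2j-\sigma_j$, for $\sigma\in\{0,1\}^m$, are all optimal. On the support of $\mu$, their log-losses have the form
$$
-\log\mu(Y|W)=\sum_{j}f_{j,\sigma_j}(X,Y),
$$
where $f_{j,0},f_{j,1}$ are bounded by $\log22$ and vanish outside $x\in[2j-1,2j]$. By symmetry, $g_j=f_{j,0}-f_{j,1}$ has mean zero. Its variance has order $1/m$.

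Since $m\le n$, the second moment of $\mu_ng_j$ has order $(mn)^{-1}$ and its fourth moment is at most $C(mn)^{-2}$. Hölder's inequality gives $\mathbb E|\mu_ng_j|\ge c(mn)^{-1/2}$. Choosing each $\sigma_j$ to minimize $\mu_nf_{j,\sigma_j}$ and applying (1), we get
$$
\mathbb E\min_\sigma H_{\mu_n}(Y|W)\le\min H_\mu(Y|W)-\tfrac12\sum_j\mathbb E|\mu_ng_j|\le\min H_\mu(Y|W)-c\sqrt{m/n}.
$$
Finally, bounding KL divergence by $\chi^2$ divergence gives $\mathbb EH_{\mu_n}(Y)\ge H_\mu(Y)-1/n$. Since $m\ge B/7$, the claim follows. ∎

### A.2 Proof of Theorem 2

**Sufficiency.** In the notation of Appendix A.1, Lemma 1 gives
$$
|\mathrm{MIC}_{B_n}(\mu_n)-\mathrm{MIC}_{B_n}(\mu)|\le C\xi_0^{3/4}.
$$
Changing one sample changes $\xi_0$ by at most $1/n$. By McDiarmid's inequality and the Borel–Cantelli lemma, almost surely $\xi_0\le C\sqrt{B_n/n}+n^{-1/4}$ for all large $n$. Also $\mathrm{MIC}_{B_n}(\mu)\to\mathrm{MIC}_*(\mu)$. Thus condition 1 implies condition 2, which implies condition 3.

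**Bounded budgets.** Suppose $B_n\le B_0$ infinitely often. Let $X$ be uniform on $[2B_0]$ and $Y=X\bmod2$. Then $\mathrm{MIC}_*(\mu)=1>\mathrm{MIC}_{B_0}(\mu)$, and Theorem 1 shows that condition 3 fails.

**Linear budgets.** We use a deterministic statement.

**Lemma 3.** *Fix integers $q\ge2$ and $\ell\ge k\ge2$. For $n$ points without ties in either coordinate and any $k\times\ell$ grid $G$, there is a $k\times\ell'$ grid $G'$ with $\ell\le\ell'\le\ell+q+(2k+1)(n/q+1)$ and*
$$
S_{\mu_n}(G')\ge(1-1/q)S_{\mu_n}(G)+1/q-o(1).
$$

*Proof.* Let $P_j$ be the empirical mass of the first $j$ rows. Move the row boundaries so that these masses become $(1-1/q)P_j+j/(qk)$, rounded down to multiples of $1/n$. At most $k(n/q+1)$ points change rows. By concavity and continuity of entropy, the new row index satisfies
$$
H(Z')\ge(1-1/q)H(Z)+(\log k)/q-o(1).
$$
Give each changed point its own column, using two cuts per point. Add $q-1$ cuts that divide the sample into $q$ consecutive groups of at most $n/q+1$ points. Call the resulting column index $W_1$. Every column is a singleton or contains only unchanged points, so $H(Z'|W_1)=H(Z|W_1)\le H(Z|W)$.

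This conditional entropy is a sum of $q$ nonnegative group contributions. Split the group with the largest contribution into singleton columns. The final index $W'$ satisfies $H(Z'|W')\le(1-1/q)H(Z|W)$. Subtracting the two bounds proves the lemma. ∎

Now let $\mu$ be as in the last assertion of the theorem, and suppose $B_n\ge\beta n$ along a subsequence, with $\beta>0$. Since $S_\mu(G)\le I(X;Y)/\log(k\wedge\ell)$, there is a $K$ such that grids with $k\wedge\ell\le K$ approach $\mathrm{MIC}_*(\mu)$.

Choose an integer $q\ge2$ with $q>K(2K+1)/\beta$, and put $\gamma=(1-\mathrm{MIC}_*(\mu))/(2q)$. Fix such a grid $G$ with $S_\mu(G)\ge\mathrm{MIC}_*(\mu)-\gamma$, exchanging the axes if needed so that $k\le\ell$. For large $n$ in the subsequence, the grid of Lemma 3 fits the budget. By the law of large numbers, almost surely
$$
\mathrm{MIC}_{B_n}(\mu_n)\ge\mathrm{MIC}_*(\mu)+\gamma-o(1)
$$
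along the subsequence. This proves the last assertion. Applying it to independent uniform variables completes the proof that condition 3 implies condition 1. ∎

**Proof of Remark 2.** Let $\mathcal E$ be an interval partition whose cells are single points or have mass at most $p$. For a partition $\mathcal P$ into $r$ intervals, the cell indices satisfy
$$
H(\mathcal P|\mathcal E)\le(r-1)p\log2.\tag{5}
$$
Indeed, a cell of $\mathcal E$ split by $j$ cuts contributes at most $p\log(1+j)\le pj\log2$.

Fix a $k\times\ell_0$ grid, with $k\le\ell_0$ by symmetry. Replace its columns by a sample equipartition into $\ell=\lfloor B_n/k\rfloor$ parts. By (2) and (5), its empirical score decreases by at most $\ell_0(1/\ell+1/n)\to0$. Taking a sequence of fixed grids whose scores approach $\mathrm{MIC}_*(\mu)$ gives $\liminf\mathrm{MIC}_e\ge\mathrm{MIC}_*(\mu)$ almost surely. The reverse inequality follows from $\mathrm{MIC}_e\le\mathrm{MIC}_{B_n}(\mu_n)$. ∎

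### A.3 Proof of Theorem 3

Constants may depend on $\mu$ and $\alpha$. By rank invariance, assume uniform marginals and a density $f$ with $1/\Lambda\le f\le\Lambda$. Then $I(X;Y)\le\log\Lambda$, and dependence gives $\mathrm{MIC}_*(\mu)>0$. Choose $K$ with $\log\Lambda/\log K<\mathrm{MIC}_*(\mu)/2$. By Theorem 1, with probability tending to one, only grids with $k\wedge\ell\le K$ can attain the empirical maximum.

For ordered thresholds $\tau\in[0,1]^{k-1}$ with $k\le K$, let $Z_\tau$ be the row index. Denote its marginal and conditional laws by $p_\tau(z)$ and $p_\tau(z|x)$. If $y$ lies in row $z=(a,b]$, put
$$
\iota_\tau(x,y)=\log\frac{p_\tau(z|x)}{p_\tau(z)}=\log\int_0^1f(x,a+u(b-a))\,du.
$$
These functions are uniformly bounded. If $\|\tau-\tau'\|_\infty\le\delta$, then $|\iota_\tau-\iota_{\tau'}|\le C\delta^s$ unless $y$ is within $\delta$ of a threshold of $\tau$. The class thus has polynomial $L^2(\mu)$ bracketing numbers, and the bracketing maximal inequality [12, Theorem 2.14.2] gives
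$$
\sup_\tau|\mu_n\iota_\tau-\mu\iota_\tau|=O_P(n^{-1/2}).\tag{6}
$$
Moreover, $\mu\iota_\tau=I(X;Z_\tau)$ is continuous in $\tau$, and it is the supremum of $I(W;Z_\tau)$ over column partitions. Therefore $\mathrm{MIC}_*(\mu)$ is the attained maximum of $\mu\iota_\tau/\log k$ over $k\le K$, over $\tau$, and over the two choices of axis.

**Upper bound.** By symmetry, consider grids with $k\le K$ rows and $\ell=\lfloor B/k\rfloor$ columns. With probability $1-O(1/n)$, the $Y_i$ are more than $n^{-3}$ apart. We may then restrict the thresholds to multiples of $n^{-3}$.

Let $\hat q$ be the empirical law of the row given the column. Applying Gibbs' inequality to the marginal entropy gives
$$
I_{\mu_n}(G)\le\mu_n\iota_\tau+\frac1n\sum_{i=1}^n\log\frac{\hat q(Z_i|W_i)}{p_\tau(Z_i|X_i)}.\tag{7}
$$
Condition on $X_1,\dots,X_n$. There are at most $(n+1)^\ell$ induced column partitions and $(n+1)^{k\ell}$ tables of counts. For each fixed choice of $\tau$, partition, and table, the associated conditional law $q$ satisfies
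$$
\mathbb E\Big[\prod_i\frac{q(Z_i|W_i)}{p_\tau(Z_i|X_i)}\,\Big|\,X_1,\dots,X_n\Big]\le1.
$$
By Markov's inequality and a union bound, the last term of (7) exceeds $t$ for some grid with probability at most $K(n^3+1)^K(n+1)^{2B}e^{-nt}$. Take $t=CB\log n/n$ and apply (6).

**Lower bound.** Fix a maximizing $(k,\tau)$, exchanging axes if necessary, and write $Z=Z_\tau$. Some row $z_0$ has probability strictly between zero and one. The bounds on $f$ give $\kappa\le p_\tau(z_0|x)\le1-\kappa$ for some $\kappa>0$ and all $x$.

Divide the $x$-axis into $m=\lfloor B/(3k)\rfloor$ equal intervals, with index $W_0$. Let $q_0$ be the population law of $Z$ given $W_0$. Hölder continuity and the $\chi^2$ bound on KL divergence give $H(Z|W_0)\le H(Z|X)+Cm^{-2s}$. Since $-\log q_0$ is bounded uniformly in $m$,
$$
\mu_n(-\log q_0)\le H(Z|X)+Cm^{-2s}+O_P(n^{-1/2}).
$$

Sort the sample by $X$ and divide it into consecutive runs of length
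$$
r=\left\lfloor\frac{(1-\alpha)\log n}{2\log(1/\kappa)}\right\rfloor.
$$
Given the $X_i$, the runs independently lie entirely in row $z_0$, each with probability at least $\kappa^r\ge n^{-(1-\alpha)/2}$. The number of such runs dominates a binomial variable with mean of order $n^{(1+\alpha)/2}/\log n$. It therefore exceeds $m$ with probability tending to one.

Add cuts immediately before and after $m$ of these runs. This leaves at most $3m\le B/k$ columns. In (1), use the point mass at $z_0$ on the selected runs and $q_0$ elsewhere. We obtain
$$
H_{\mu_n}(Z|W)\le\mu_n(-\log q_0)-\frac{mr}{n}\log\frac1{1-\kappa}.
$$
Together with $H_{\mu_n}(Z)=H(Z)+O_P(n^{-1/2})$, this proves the lower bound. ∎

### A.4 Proof of Theorem 4

For either empirical marginal, let $\mathcal E_m$ consist of its $j/m$-quantiles, $1\le j<m$, as singleton cells, together with the complementary open intervals. It has at most $2m-1$ cells and satisfies (5) with $p=1/m$. Put $K=\lceil2^{4/\epsilon}\rceil$ and treat each size $k\times\ell$ separately.

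If $k\wedge\ell\ge K$, use $\mathcal E_{\lceil k/2\rceil}$ for the rows and $\mathcal E_{\lceil\ell/2\rceil}$ for the columns, padded with empty intervals. By (2) and (5), the information of this grid is within $4\log2$ of the optimum. Its score is thus within $\epsilon$.

Otherwise assume $k=k\wedge\ell<K$, and set $m=\lceil9K/\epsilon^2\rceil$. Move each row boundary of an optimal grid down to a boundary of $\mathcal E_m$. The row index changes with empirical probability $\delta\le K/m\le\epsilon^2/9$. By (2) and Fano's inequality, the score decreases by at most
$$
\frac{h(\delta)+\delta\log k}{\log k}\le2\sqrt\delta+\delta\le\epsilon.
$$
Enumerate the at most $(2m)^K=\exp(\exp(O(1/\epsilon)))$ row partitions of this form. For each of them, $H(Z|W)$ is additive over columns, so dynamic programming finds the best $\ell$ columns in polynomial time, as in [1].

Return the best grid found. Running the procedure with $\epsilon/2$ leaves room to evaluate logarithms to $O(\log(n/\epsilon))$ bits. ∎

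### A.5 Proof of Theorem 5

There is a $\gamma>0$ for which it is NP-hard to estimate the maximum cut of a 3-regular graph $(V,E)$ within $\gamma|E|$ [13]. Number the vertices and the edges from $1$, and order the endpoints of each edge. Put $p=\lceil\sqrt{2|E|}\rceil$, $N=p^2$, and $\eta=10^{-4}$. Asymptotics refer to $p\to\infty$.

**Construction.** The *base* measure places weight $1/p$ at each $(i,j)\in[N]^2$ with $i\equiv j\pmod p$. Every integer in $[N]$ has base weight one on each axis.

For each endpoint $v$ of each edge $e$, add three points of weight $\eta$. One is a *movable point* at $(2v-\frac12,2e-\frac12)$. The other two are *anchors*, located at

- $(2v,2e)$ and $(2v-1,2e-1)$, if $v$ is the first endpoint;
- $(2v,2e-1)$ and $(2v-1,2e)$, if $v$ is the second endpoint.

Let $M$ be the total weight and $\mu$ the normalized measure. On either axis, an interval containing $j\ge1$ integers of $[N]$ has added weight at most $6\eta j$. In particular, $N\le M\le1.01N$. We also note that $(1+6\eta)h(6\eta)\le0.01$.

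Call an $N\times N$ grid *canonical* if each row and column contains exactly one integer of $[N]$. Its information under the normalized base measure is $\log p=\frac12\log N$. By (3), its score under $\mu$ lies in $[0.4,0.6]$.

**Step 1: a canonical grid is optimal in $\mathcal G_{N^2}$.** Let $G$ be a $k\times\ell$ grid with $k\ell\le N^2$. Suppose $a$ rows and $b$ columns contain an integer of $[N]$. This step treats the axes alike, so assume $a\le b$. Under the base measure, conditional on a row with $j$ integers,
$$
I(X;Y)=H(Y\bmod p)\ge\log\frac{j}{\lceil j/p\rceil}\ge\log\big(j\wedge\tfrac p2\big).\tag{8}
$$

First suppose $a<6p$. By (8) and Jensen's inequality, the base information of $G$ is at most
$$
\log p-H(Y\bmod p\mid Z)\le\sum_{\text{rows}}\frac jN\log(1+p/j)\le\log(1+a/p).
$$
Since $k\wedge\ell\ge\max\{a,2\}$, its base score is $o(1)$, uniformly in $a<6p$. By (3), $S_\mu(G)<0.4$.

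Now suppose $a\ge6p$, and put $x=N/a\in[1,p/6]$. Let $u$ be the total number of rows and columns that have positive weight but contain no integer of $[N]$. Each carries a single half-integer coordinate, so $u\le N$. The budget gives $a^2+au\le N^2$. Hence
$$
u\le N\min\{1,x-1/x\}\le3N\log x.
$$

Refine $G$ to $G''$ by adding one cut between every two consecutive integers that are not yet separated. Form a canonical grid $G'$ from $G''$ by merging each interval without an integer into a neighbor. By (2), each of the $u$ mergers of positive weight loses at most $0.01/M$ in information. Therefore
$$
M I_\mu(G'')\le M I_\mu(G')+0.03N\log x.\tag{9}
$$

Let $W'',Z''$ be the indices of $G''$. Data processing and the chain rule give
$$
I_\mu(G)\le I(W'';Z)=I_\mu(G'')-I(W'';Z''|Z).
$$
By (3) and (8), a row of $G$ with $j\ge2$ integers contributes at least
$$
j\log\big(j\wedge\tfrac p2\big)-0.01j\ge0.98\,j\log\big(j\wedge\tfrac p2\big)
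$$
to $M\,I(W'';Z''|Z)$. The right-hand bound is trivially valid for $j=1$ as well.

Next, $j\log(j\wedge\frac p2)\ge j\log x+j-x$. This follows from convexity when $j\le p/2$, and from $p/2\ge ex$ otherwise. Summing over the $a$ rows gives $M\,I(W'';Z''|Z)\ge0.98N\log x$. With (9) and $S_\mu(G')\le0.6$, we conclude that
$$
I_\mu(G)\le I_\mu(G')-0.9\log x\le S_\mu(G')\log(N/x).
$$
Since $k\wedge\ell\ge a=N/x$, this yields $S_\mu(G)\le S_\mu(G')$.

**Step 2: canonical grids encode cuts.** A canonical grid attaches the coordinate $2v-\frac12$ to column $2v-\sigma_v$, and $2e-\frac12$ to row $2e-\tau_e$, for arbitrary bits $\sigma_v,\tau_e$. The two candidate columns have equal weight before attachment, as do the two candidate rows. The marginal entropies are thus the same for all canonical grids.

A movable point shares a cell with an anchor exactly when $\sigma_v=\tau_e$ for a first endpoint, or $\sigma_v\ne\tau_e$ for a second endpoint. Let $T(G)$ count these coincidences. Optimizing each $\tau_e$ shows that
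$$
\max_GT(G)=|E|+\mathrm{MaxCut}(V,E).
$$
Without the base measure, each coincidence increases the sum of $w\log w$ over cell weights $w$ by $2\eta\log2$. A base weight $1/p$ in one of the $O(N)$ affected cells alters that increase by $O(\log p/p)$. Consequently, uniformly over canonical grids,
$$
M I_\mu(G)=A+2\eta\log2\cdot T(G)+o(N),\tag{10}
$$
where $A$ does not depend on $G$ and can be computed within $o(N)$ from any one canonical grid.

**Step 3: the data set.** Put $n=\lceil N^{2/\alpha}\rceil$, so that $\lfloor n^\alpha\rfloor=N^2$. The measure $\mu$ has $O(N^{3/2})$ atoms. Rounding their masses gives an $n$-point empirical measure within $O(N^{-1/2})$ of $\mu$ in total variation. By Lemma 1, every score changes by $O(N^{-3/8})=o(1/\log N)$.

By Step 1 and (10), estimating the MIC of this data set within $c/\log n$ determines the maximum cut within $Cc|E|+o(|E|)$. For a small universal $c$, this proves NP-hardness.

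The reduction from 3-SAT has polynomial size. An algorithm with running time $\exp(\exp(o(1/\epsilon)))\,\mathrm{poly}(n)$, run with $\epsilon=c/\log n$, would take time $\exp(n^{o(1)})$. This would solve 3-SAT in subexponential time, contradicting the exponential time hypothesis. ∎

**Proof of Remark 4.** Add independent $\mathrm{Unif}(0,1/4)$ noise to both coordinates of $\mu$. The resulting law $\tilde\mu$ has a density. The original coordinates can be recovered by interval partitions, so $\mathrm{MIC}_B(\tilde\mu)\ge\mathrm{MIC}_B(\mu)$. Conversely, revealing each noise variable together with its own grid index can only increase information, and it turns any grid into an average of translated grids for $\mu$. Hence the two values are equal. By Theorem 1, the MIC of $n$ samples from $\tilde\mu$ differs from this value by $O(n^{(\alpha-1)/2})=o(1/\log n)$ in expectation. The reduction therefore succeeds with probability tending to one. ∎
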